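# A Short Proof of the Multi-Class χ² Pruning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nijssen and Kok proved that, for a database with $d$ classes of fixed positive sizes, the maximum of $\chi^2$ over all ways of lowering the class frequencies of a pattern is attained by keeping one frequency and setting the others to zero. We derive this theorem from the variance form of $\chi^2$ and two termwise inequalities, without using convexity. The same calculation gives their frequency thresholds. We also give a short proof that $\chi^2$ is a suitable correlation function in their sense, and show that their bound for arbitrary suitable functions needs one more term: the value at the origin, which is zero for $\chi^2$.

## 1 Introduction

A common way to obtain features for classification is to search for patterns that are strongly correlated with the class label. Refining a pattern may raise or lower its correlation, so pruning such a search requires a bound on the scores of all refinements. Morishita and Sese [5] gave such a bound for the $\chi^2$ statistic with two classes. For $d$ classes their approach leads to $2^d$ evaluations of $\chi^2$, as in the work of Zimmermann and De Raedt [8]. The main result of Nijssen and Kok [7], obtained by combining their Theorems 1 and 2, is that $d$ evaluations are enough.

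Their proof uses convexity to reach the corners of a cube and then removes classes one at a time, which requires a long computation of the difference between the $\chi^2$ values of two tables. The idea of the present paper is to remove all classes but one in a single step. This has two consequences:

- The theorem for $\chi^2$ follows from one chain of inequalities, for every number of classes, all positive class sizes and all frequencies. The proof starts from the definition of $\chi^2$ and uses no earlier result.
- The equality cases of that chain replace two separate computations in [7]: the difference between two tables, and the value of $\chi^2$ on a coordinate axis.

Section 2 introduces the notation, and Section 3 contains the proof. Section 4 treats the more general correlation functions of [7] and corrects their statement about these functions. Section 5 derives the frequency thresholds. Section 6 compares the proof with earlier work, and Section 7 concludes.

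## 2 Patterns as Points in ROC Space

Consider a database with $d\ge 2$ classes of sizes $n_1,\dots,n_d>0$. Put $N=\sum_i n_i$ and $p_i=n_i/N$. If a pattern covers a fraction $a_i$ of class $i$, its *stamp point* is $\mathbf a=(a_1,\dots,a_d)\in[0,1]^d$. A refinement covers a subset of the same examples, so its stamp point lies in the box

$$S_{\mathbf a}=\{\mathbf a' : 0\le a'_i\le a_i \text{ for all } i\}.$$

As in [7], $\mathbf b(i)$ denotes the $i$th unit vector.

The pattern covers a fraction $\mu=\sum_i p_ia_i$ of the whole database. Row $i$ of its contingency table has the following counts:

| | covered | not covered |
|---|---|---|
| observed, $O$ | $n_ia_i$ | $n_i(1-a_i)$ |
| expected, $E$ | $n_i\mu$ | $n_i(1-\mu)$ |

The statistic $\chi^2(\mathbf a)$ is the sum of $(O-E)^2/E$ over the $2d$ cells. We read $0/0$ as $0$, so that $\chi^2=0$ when the pattern covers nothing ($\mu=0$) or everything ($\mu=1$).

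In both cells of row $i$ we have $|O-E|=n_i|a_i-\mu|$. For $0<\mu<1$ this gives the classical variance form

$$\frac{\chi^2(\mathbf a)}{N}=\sum_i p_i(a_i-\mu)^2\Big(\frac1\mu+\frac1{1-\mu}\Big)=\frac{\sum_i p_ia_i^2-\mu^2}{\mu(1-\mu)}. \tag{1}$$

## 3 Any Number of Classes

We show that $\chi^2$ does not decrease if we keep a largest coordinate of a stamp point and erase the rest. The theorem follows at once.

**Theorem 1 (Nijssen and Kok).** *For every $\mathbf a\in[0,1]^d$,*

$$\max_{\mathbf a'\in S_{\mathbf a}}\chi^2(\mathbf a')=\max_{1\le i\le d}\chi^2\big(a_i\mathbf b(i)\big).$$

*Proof.* Let $\mathbf a$ be any stamp point with $0<\mu<1$, and let $m=a_k$ be a largest coordinate. Since $a_i^2\le ma_i$, and since $p_km$ is one of the nonnegative terms of $\mu$,

$$\sum_i p_ia_i^2\le m\mu \qquad\text{and}\qquad \mu\ge p_km. \tag{2}$$

Using these two estimates in turn in (1), we obtain

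$$\frac{\chi^2(\mathbf a)}{N}\;\le\;\frac{m-\mu}{1-\mu}\;=\;1-\frac{1-m}{1-\mu}\;\le\;1-\frac{1-m}{1-p_km}\;=\;\frac{(1-p_k)\,m}{1-p_km}. \tag{3}$$

At the point $m\mathbf b(k)$ both estimates in (2) are equalities, so the last expression equals $\chi^2(m\mathbf b(k))/N$. It increases with $m$ on $(0,1]$, because its numerator increases and its positive denominator decreases.

Now take $\mathbf a'\in S_{\mathbf a}$, with a largest coordinate $a'_j$. Either $\chi^2(\mathbf a')=0$, or the above applies to $\mathbf a'$ and gives

$$\chi^2(\mathbf a')\le\chi^2\big(a'_j\mathbf b(j)\big)\le\chi^2\big(a_j\mathbf b(j)\big).$$

This proves the upper bound. It is attained because every $a_i\mathbf b(i)$ lies in $S_{\mathbf a}$. $\square$

As an example, take classes of sizes $30$, $40$ and $50$, and the stamp point $(\frac12,\frac34,\frac12)$. Then $\mu=\frac7{12}$ and $m=\frac34$. After multiplication by $N=120$, the chain (3) reads

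$$\chi^2\big(\tfrac12,\tfrac34,\tfrac12\big)=\tfrac{48}{7}\;\le\;48\;\le\;80=\chi^2\big(0,\tfrac34,0\big).$$

## 4 Other Correlation Functions

Nijssen and Kok reach Theorem 1 through a class of functions that contains $\chi^2$. Our proof does not need this class. Their two statements about it are of independent interest, however, so we treat them as well.

**Definition 1 ([7]).** A function $\rho:[0,1]^d\to\mathbb R$ is *suitable* if

1. $\rho$ is convex;
2. $\rho(\alpha\mathbf b)\le\rho(\alpha\mathbf b')$ whenever $0\le\alpha\le1$, the vector $\mathbf b\in\{0,1\}^d$ has at least two ones, and $\mathbf b'$ results from changing one of them to zero.

Theorem 1 of [7] asserts the formula of our Theorem 1 for every suitable $\rho$. In that generality a term is missing. The function $\rho(\mathbf a)=d-\sum_i a_i$ is suitable, but for $\mathbf a=(1,\dots,1)$ its maximum over $S_{\mathbf a}$ is $\rho(\mathbf 0)=d$, whereas every $\rho(a_i\mathbf b(i))$ equals $d-1$. The correct statement includes the origin.

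**Theorem 2.** *For every suitable $\rho$ and every $\mathbf a\in[0,1]^d$,*

$$\max_{\mathbf a'\in S_{\mathbf a}}\rho(\mathbf a')=\max\big\{\rho(\mathbf 0),\,\rho(a_1\mathbf b(1)),\,\dots,\,\rho(a_d\mathbf b(d))\big\}.$$

*Proof.* See the Appendix.

The formula printed in [7] therefore holds exactly when $\rho(\mathbf 0)\le\max_i\rho(a_i\mathbf b(i))$. This is the case for every nonnegative $\rho$ that vanishes at the origin, so the omission does not affect their application to $\chi^2$.

The second statement is Theorem 2 of [7], where it accounts for most of the work. Here its second condition is read off from an equality case of (3).

**Theorem 3.** *The function $\chi^2$ is suitable.*

*Proof.* See the Appendix.

## 5 Frequency Thresholds for χ²

The proof of Theorem 1 also determined $\chi^2$ on the axes:

$$\chi^2\big(t\,\mathbf b(i)\big)=\frac{N(N-n_i)\,t}{N-n_it}\qquad(0\le t\le1), \tag{4}$$

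where both sides vanish at $t=0$. This is Theorem 3 of [7]. It gives the thresholds of their Theorem 4, and with them their $O(d)$ pruning test.

**Theorem 4.** *Let $0<\theta\le N$ and put*

$$\theta_i=\frac{\theta N}{N^2-n_iN+\theta n_i}.$$

*The box $S_{\mathbf a}$ contains a point with $\chi^2\ge\theta$ if and only if*

$$a_1\ge\theta_1\ \vee\ a_2\ge\theta_2\ \vee\ \dots\ \vee\ a_d\ge\theta_d.$$

*Proof.* By Theorem 1, such a point exists if and only if $\chi^2(a_i\mathbf b(i))\ge\theta$ for some $i$. By (4) this inequality says $N(N-n_i)a_i\ge\theta(N-n_ia_i)$, which rearranges to $a_i\ge\theta_i$. $\square$

## 6 Related Work

The two-class case of Theorem 1 is due to Morishita and Sese [5], whose argument rests on convexity. Later work includes tight optimistic estimates for binary and multi-class subgroup discovery by Grosskreutz, Rüping and Wrobel [4], and an improved bound for itemsets by Nijssen, Guns and De Raedt [6].

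The closest work is [7], which contains the only earlier proof of the $d$-class theorem that we know of. The statements proved here are theirs, apart from the correction in Theorem 2. So is the idea of comparing a stamp point with the axis of its largest coordinate. To justify this comparison they use:

- the convexity of multi-class $\chi^2$, quoted from [8];
- the fact that a convex function on a box is maximized at a corner;
- a lemma that reduces a binary vector to a unit vector, one coordinate at a time;
- a cell-by-cell expansion of the difference between two $\chi^2$ values, in their equations (5)–(8) and the calculations that follow.

They then compute the values on the axes separately. In our proof, the identity (1) and the two estimates (2) replace all of these steps.

The ingredients are classical. Identity (1) is the usual formula for a table with two columns, associated with Brandt and Snedecor; see Cochran [3]. The first estimate in (2) says that a variable with values in $[0,m]$ and mean $\mu$ has variance at most $\mu(m-\mu)$, which is a case of the Bhatia–Davis inequality [1]. The convexity of $u^2/v$, used only in the Appendix, is standard [2]. Our contribution is the observation that this variance bound and the bound $\mu\ge p_km$ are tight at the same point on an axis, so that together they prove the theorem.

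## 7 Conclusions

The linear pruning test for multi-class $\chi^2$ rests on two facts about a stamp point: no class frequency exceeds the largest one, and the total support is at least the support in the class with that frequency. Inserted into the variance form of $\chi^2$, these facts give both the exact maximum over the box $S_{\mathbf a}$ and the frequency thresholds. We used convexity only for the statements about suitable functions, for which the origin must in general be included as a candidate for the maximum.

## A Proofs for Suitable Functions

Neither of the following proofs is needed for Theorem 1 or Theorem 4. The first condenses the argument of [7] and adds a last step, which is where the origin appears.

*Proof (Theorem 2).* All the listed points lie in $S_{\mathbf a}$. It therefore suffices to move any $\mathbf a'\in S_{\mathbf a}$ to one of them, within $[0,1]^d$, without decreasing $\rho$. Let $m=a'_j$ be a largest coordinate of $\mathbf a'$.

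A convex function on a segment is maximized at an endpoint. Hence we can move each coordinate other than the $j$th, in turn, to $0$ or to $m$ without decreasing $\rho$. By condition 2 of Definition 1, those that were moved to $m$ can then be set to $0$, one at a time. We arrive at $m\mathbf b(j)$, which lies on the segment from $\mathbf 0$ to $a_j\mathbf b(j)$. By convexity, $\rho$ is at least as large at one of these two endpoints. $\square$

*Proof (Theorem 3).* For condition 1, note that each cell satisfies

$$\frac{(O-E)^2}{E}=\sup_{t\in\mathbb R}\big(2t(O-E)-t^2E\big).$$

For $E>0$ this follows by completing the square. If $E=0$, then also $O=0$, and both sides are zero. Since $O$ and $E$ are affine in $\mathbf a$, each cell contributes a supremum of affine functions. Thus $\chi^2$ is convex on $[0,1]^d$.

For condition 2, let $\mu$ and $\mu'$ be the covered fractions at $\alpha\mathbf b$ and $\alpha\mathbf b'$. If $\mu\in\{0,1\}$, then $\chi^2(\alpha\mathbf b)=0$ and there is nothing to prove. Otherwise $0<\mu'<\mu<1$, because $\alpha>0$ and $\mathbf b'$ still contains a one. At both points all nonzero coordinates equal $\alpha$, so the first estimate in (2), and hence the first inequality in (3), is an equality with $m=\alpha$. Therefore

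$$\frac{\chi^2(\alpha\mathbf b)}{N}=1-\frac{1-\alpha}{1-\mu}\;\le\;1-\frac{1-\alpha}{1-\mu'}=\frac{\chi^2(\alpha\mathbf b')}{N}.\qquad\square$$
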